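# A sharp threshold for the convergence of coordinate descent on composite γ-strictly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate descent with exact minimization for $f(x)=\langle q,x\rangle+g(Ex)$ over a box. We assume that a minimizer exists, that $E$ has no zero column, and that on bounded sets $g$ is $\gamma$-strictly convex ($\gamma>1$) with Lipschitz continuous gradient. We prove that the iterates converge on every such problem if and only if $\gamma<1+\sqrt2$. The threshold is the same for the cyclic rule, the Gauss–Southwell rule and, almost surely, the uniformly random rule. We also determine the worst-case order of convergence below the threshold, and of divergence at and above it. For unconstrained problems with $\operatorname{rank}E=2$, the threshold for the cyclic rule is $3$ instead.

## 1. Introduction

An error bound controls the distance from the iterates of an algorithm to the solution set. It does not directly control their motion along that set. When the bound is Lipschitzian, the steps usually decay geometrically and the distinction is harmless. When it is only Hölderian, the distinction can matter.

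Luo [9] analyzed descent methods under error bounds with exponent $1/\gamma$ and left the convergence of the iterates open for $\gamma>1$. He ended by proposing the study of the problem

$$
\begin{aligned}&\text{minimize}\quad f(x)=\langle q,x\rangle+g(Ex)\\&\text{subject to }\ x\in X,\end{aligned}\tag{1}
$$

where $E$ has no zero column and $g$ is $\gamma$-strictly convex with Lipschitz continuous gradient. The condition on $E$ is the one that makes minimization along each coordinate well defined. This leads to our question: *for which $\gamma$ do the iterates of coordinate descent converge on all problems of this form?*

Luo and Tseng [10] proved linear convergence when $X$ is a box and $g$ is strictly convex and twice continuously differentiable, with positive definite Hessian at the solution; see [8] for an extension to $\ell_1$ penalties. For $\gamma>1$, Hölderian growth implies a Kurdyka–Łojasiewicz inequality [3]. This in turn gives convergence for feasible descent methods [9,12], whose steps lower $f$ by a multiple of their squared length (see [1]). Exact coordinate minimization need not have this property when $\gamma>1$. Rates for its objective values are nevertheless known [7], as are rates for coordinate gradient methods under growth conditions [5]. On the negative side, Powell [13] gave nonconvex examples of cycling, and Bolte and Pauwels [4] gave a smooth convex example in the plane with nonconvergent iterates. Neither belongs to the class (1).

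We show that the answer is $\gamma<1+\sqrt2$. More precisely, put

$$
\beta=\frac{2\gamma}{\gamma^2-1},
$$

so that $\beta>1$ exactly when $\gamma<1+\sqrt2$. Under each of the three standard rules for choosing coordinates, the path traced between iterations $k$ and $2k$ has length $O(k^{1-\beta})$. For each rule we construct a problem on which the iterates move this far in one fixed direction. For $\gamma\ge1+\sqrt2$ they therefore tend to infinity, while their distance to the solution set tends to zero. The upper bound combines known estimates. Our main contributions are the matching constructions and a geometric argument that yields a different threshold when $E$ has rank two.

Section 2 establishes the error bounds. Section 3 proves convergence below the threshold, and Section 4 proves sharpness. Section 5 treats rank two, and Section 6 lists some open questions.

## 2. Error bounds for composite problems

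Throughout, $\gamma>1$ and

$$
p=1+\gamma,\qquad \lambda=2/p\in(0,1),\qquad \theta=2\gamma/p\in(1,2).
$$

The letters $c,C$ denote positive constants that may change from line to line. We write $a_k\asymp b_k$ if $cb_k\le a_k\le Cb_k$ for large $k$.

We call a differentiable function $g:\Re^m\to\Re$ *admissible* if, on each bounded set, $\nabla g$ is Lipschitz continuous and

$$
\langle\nabla g(z)-\nabla g(z'),z-z'\rangle\ge c\|z-z'\|^{p}.\tag{2}
$$

Inequality (2) is the $\gamma$-strict convexity of [9]. We restrict to bounded sets because the two conditions cannot both hold globally when $\gamma>1$. The standard example is $\|z\|^p$.

Write $D_g(z,z')=g(z)-g(z')-\langle\nabla g(z'),z-z'\rangle$. On bounded sets an admissible function satisfies

$$
D_g(z,z')\ge c\|z-z'\|^p,\qquad D_g(z,z')\ge c\|\nabla g(z)-\nabla g(z')\|^2.\tag{3}
$$

The first inequality follows by integrating (2). For the second, take a gradient step from $z$, with a small fixed stepsize, on the nonnegative function $D_g(\cdot,z')$.

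**Assumption 1.** *The function $g$ is admissible, the $m\times n$ matrix $E$ has no zero column, $X$ is polyhedral, and the solution set $S$ of (1) is nonempty.*

Fix $x^*\in S$, let $[\cdot]_X^+$ denote projection onto $X$, and put

$$
z^*=Ex^*,\quad d^*=\nabla f(x^*),\quad r(x)=f(x)-f(x^*),\quad R(x)=x-[x-\nabla f(x)]_X^+ .
$$

**Theorem 1.** *Let Assumption 1 hold and let $\upsilon\ge0$. The image under $E$ of the set $\{x\in X:r(x)\le\upsilon\}$ is bounded, and on this set*

$$
\operatorname{dist}(x,S)\le C\,r(x)^{1/p},\tag{4}
$$

$$
\operatorname{dist}(x,S)\le C\|R(x)\|^{1/\gamma},\tag{5}
$$

$$
r(x)\le\langle d^*,x-x^*\rangle+C\|R(x)\|^{p/\gamma}.\tag{6}
$$

*Proof.* We have

$$
r(x)=\langle d^*,x-x^*\rangle+D_g(Ex,z^*),\tag{7}
$$

and both terms are nonnegative on $X$. The convex function $D_g(\cdot,z^*)$ vanishes only at $z^*$, so its level sets are bounded. This proves the first claim. It also shows that

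$$
S=\{x\in X: Ex=z^*,\ \langle d^*,x-x^*\rangle\le0\}.
$$

Let $\bar x$ be the point of $S$ nearest to $x$, and put $\delta=\|x-\bar x\|$. By Hoffman's theorem [6], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Hence

$$
\delta\le C\big(\|Ex-z^*\|+\langle d^*,x-\bar x\rangle\big).\tag{8}
$$

Together with (3) and (7), this gives (4). In particular $\delta$ is bounded. Moreover $\|\nabla f(x)-d^*\|\le C\delta$, and hence $\|R(x)\|\le C\delta$.

Write $R=R(x)$ and $x^+=x-R$. The projection inequality gives

$$
\langle\nabla f(x),x^+-\bar x\rangle\le\langle R,x^+-\bar x\rangle\le\|R\|\delta .
$$

Therefore

$$
\langle\nabla f(x)-d^*,x-\bar x\rangle+\langle d^*,x^+-\bar x\rangle\le C\|R\|\delta .
$$

The first term is at least $D_g(Ex,z^*)$ and the second is nonnegative. Thus

$$
D_g(Ex,z^*)\le C\|R\|\delta,\qquad \langle d^*,x-\bar x\rangle\le C\|R\|.
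$$

Now (3) and (8) give $\delta\le C((\|R\|\delta)^{1/p}+\|R\|)$, which implies (5). Substituting (5) into the bound for $D_g(Ex,z^*)$ and using (7) proves (6). □

The bound (5) is a level-set version of the error bound asked for in [9, Sect. 4]. Its proof follows a familiar pattern [3,11,16], and we use it only as a tool.

## 3. Rate of convergence of coordinate descent

### 3.1. The method

From now on $X$ is a product of closed intervals, possibly unbounded. Starting at $x^0\in X$, coordinate descent chooses an index $i_k$ and obtains $x^{k+1}$ by minimizing $f$ over the points of $X$ that differ from $x^k$ only in coordinate $i_k$. The minimizer exists by Theorem 1, because the corresponding column of $E$ is nonzero. It is unique by (2). We consider three rules.

(a) *Almost cyclic.* For some $B$, every index occurs among any $B$ consecutive choices. The cyclic rule is a special case.

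(b) *Gauss–Southwell.* The index $i_k$ maximizes $|R_i(x^k)|$. When $X=\Re^n$, it maximizes $|\nabla_if(x^k)|$.

(c) *Random.* The indices are independent and uniformly distributed.

For rule (c), all statements hold almost surely, and constants may depend on the sample path unless we say otherwise.

### 3.2. Convergence analysis

We use a variant of [9, Theorem 4]. For a nonnegative sequence $\{\rho_j\}$,

$$
\rho_j-\rho_{j+1}\ge c\rho_{j+1}^{\theta}\ \text{ for large }j\quad\Longrightarrow\quad \rho_j=O\big(j^{-(\gamma+1)/(\gamma-1)}\big).\tag{9}
$$

Indeed, either $\rho_{j+1}\le\rho_j/2$ or $\rho_j-\rho_{j+1}\ge c2^{-\theta}\rho_j^\theta$. In both cases $\rho_j^{1-\theta}$ increases by at least a fixed amount, as long as the terms are positive.

**Theorem 2.** *Let Assumption 1 hold with $X$ a box. Under each of the rules* (a)–(c),

$$
r(x^k)=O\big(k^{-\frac{\gamma+1}{\gamma-1}}\big),\qquad \operatorname{dist}(x^k,S)=O\big(k^{-\frac1{\gamma-1}}\big),\qquad \sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|=O(k^{1-\beta}).
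$$

*Consequently:*

1. *If $\gamma<1+\sqrt2$, the sequence has finite length and converges to some $x^\infty\in S$, with $\|x^k-x^\infty\|=O(k^{1-\beta})$.*
2. *If $\gamma=1+\sqrt2$, then $\|x^k\|=O(\log k)$.*
3. *If $\gamma>1+\sqrt2$, then $\|x^k\|=O(k^{1-\beta})$.*

*Proof.* Put $r_k=r(x^k)$. Exact minimization gives $\langle\nabla f(x^{k+1}),x^k-x^{k+1}\rangle\ge0$, so $r_k-r_{k+1}\ge D_g(Ex^k,Ex^{k+1})$. Only one coordinate changes, and its column is nonzero. Hence (3) yields

$$
r_k-r_{k+1}\ge c\|x^{k+1}-x^k\|^p,\qquad r_k-r_{k+1}\ge c\|\nabla f(x^{k+1})-\nabla f(x^k)\|^2.\tag{10}
$$

Measuring descent by the change in the gradient is an idea taken from [7].

We also have

$$
r_k-r_{k+1}\ge c\,R_{i_k}(x^k)^2.\tag{11}
$$

To see this, compare $x^{k+1}$ with the feasible point $x^k-tR_{i_k}(x^k)e_{i_k}$ for a small fixed $t\in(0,1]$, and use $\nabla_if(x)R_i(x)\ge R_i(x)^2$.

We claim that there are increasing indices $k_j=O(j)$ and indices $l_j\in[k_j,k_{j+1}]$ such that

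$$
\|R(x^{l_j})\|^2\le C(r_{k_j}-r_{k_{j+1}}).\tag{12}
$$

For rule (a), take $k_j=jB$ and $l_j=k_{j+1}$. The component $R_i$ vanishes just after the last update of coordinate $i$ in this interval. Afterwards it changes by no more than $\nabla_if$ does, so (10) gives (12).

For rule (b), take $k_j=l_j=j$ and use (11).

For rule (c), let $k_j=l_j$ be the successive times at which $i_k$ is the smallest index maximizing $|R_i(x^k)|$. Given the past, this event always has probability $1/n$. The strong law of large numbers gives $k_j=O(j)$, and (11) applies again.

By (12) and (5), $\operatorname{dist}(x^{l_j},S)\to0$. Since $r_k$ is nonincreasing, it follows that $r_k\to0$, that $\operatorname{dist}(x^k,S)\to0$, and that $\nabla f(x^k)\to d^*$.

Suppose $d_i^*\ne0$. Then every solution has $i$th coordinate $x_i^*$, which is an endpoint of the $i$th interval. Every sufficiently late update of this coordinate ends at a point where $\nabla_if$ has the sign of $d_i^*$, and so ends at $x_i^*$. If there are only finitely many updates, then $x_i^k$ is eventually constant and equals its limit $x_i^*$. In either case $x_i^k=x_i^*$ for large $k$.

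Thus $\langle d^*,x^k-x^*\rangle=0$ eventually, and (6) and (12) give

$$
r_{k_{j+1}}^\theta\le r_{l_j}^\theta\le C(r_{k_j}-r_{k_{j+1}})\qquad\text{for large }j.
$$

The first two estimates follow from (9) and (4). Finally, (10) and Hölder's inequality give

$$
\sum_{j=k}^{2k-1}\|x^{j+1}-x^j\|\le Ck^{1-1/p}r_k^{1/p}=O\big(k^{\frac{\gamma}{\gamma+1}-\frac1{\gamma-1}}\big)=O(k^{1-\beta}).
$$

Summing over dyadic intervals proves the remaining assertions. □

## 4. Sharpness of the threshold

The last estimate allows all the steps to be as long as (10) permits, and ignores any cancellation between them. We now show that nothing is lost.

**Theorem 3.** *Let $\gamma>1$. For each of the cyclic, Gauss–Southwell and random rules, there are a problem satisfying Assumption 1 with $X=\Re^n$, a starting point, and a linear functional $J$ such that, for all large $k$,*

$$
\operatorname{dist}(x^k,S)\ge ck^{-1/(\gamma-1)},\qquad J(x^{2k})-J(x^k)\ge ck^{1-\beta}.\tag{13}
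$$

*Hence every order in Theorem 2 is attained, and $\|x^k\|\to\infty$ if $\gamma\ge1+\sqrt2$.*

*For the cyclic rule one can take $n=4$ and $\operatorname{rank}E=3$. For the other rules one can take $n=5$ and $\operatorname{rank}E=4$. No ties occur in the Gauss–Southwell example.*

The assertion about orders follows from (13), (4) and summation over dyadic intervals, since the steps tend to zero by (10). We prove (13) in Sects. 4.2–4.4.

### 4.1. Preliminary results

The first lemma produces an admissible function whose minimizer in one variable moves by about $|w|^{2/p}$ when another variable moves by $w$.

**Lemma 1.** *Let $\Phi:\Re^d\to\Re$ be $C^2$, with positive definite Hessian everywhere and $\Phi(t)=\|t\|^p$ for $\|t\|\ge2$. Define*

$$
\varphi(w,y)=w^2\big(K+\Phi(y/|w|^\lambda)\big)\quad(w\ne0),\qquad \varphi(0,y)=\|y\|^p .
$$

*For all large $K$, the function $\varphi$ is admissible, and $\varphi-w^2-\sigma\|y\|^p$ is convex for some $\sigma>0$. Moreover, with $t=y/|w|^\lambda$,*

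$$
\partial_w\varphi=(2K+\Psi_1(t))\,w,\qquad \Psi_1(t)=2\Phi(t)-\lambda\langle t,\nabla\Phi(t)\rangle,\qquad |\Psi_1|\le K.\tag{14}
$$

*Proof.* The function $\Psi=\Phi-\|\cdot\|^p$ is $C^2$ with compact support, and

$$
\varphi=Kw^2+\|y\|^p+w^2\Psi(t).
$$

Since $\lambda p=2$, we have $\Psi_1=2\Psi-\lambda\langle t,\nabla\Psi\rangle$. So $\Psi_1$ has compact support, as does $\Psi_2=\Psi_1-\lambda\langle t,\nabla\Psi_1\rangle$.

By symmetry it suffices to compute for $w>0$. The gradient of $w^2\Psi(t)$ is $(w\Psi_1,\,w^{2-\lambda}\nabla\Psi)$, which gives (14). This gradient tends uniformly to zero with $w$, so $\varphi$ is $C^1$. The second derivatives of $w^2\Psi(t)$ are $\Psi_2$, $w^{1-\lambda}\nabla\Psi_1$ and $w^{2-2\lambda}\nabla^2\Psi$. They are bounded for bounded $w$, so $\nabla\varphi$ is Lipschitz continuous on bounded sets.

Let $H(t)$ be the Hessian of $\|t\|^p$. Choose $\sigma>0$ with $\nabla^2\Phi\succeq\sigma(I+H)$ everywhere. Given a direction $(a,h)$, put $h'=w^{1-\lambda}h$. The Hessian form of $\varphi$ in this direction is

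$$
(2K+\Psi_2)a^2+2a\langle\nabla\Psi_1,h'\rangle+\langle h',\nabla^2\Phi(t)h'\rangle .
$$

For large $K$ this is at least

$$
2a^2+\sigma\langle h',H(t)h'\rangle=2a^2+\sigma\langle h,H(y)h\rangle .
$$

Thus $\varphi-w^2-\sigma\|y\|^p$ is convex on each side of $\{w=0\}$. Being $C^1$, it is convex everywhere. This also gives (2). □

The second lemma lets us prescribe gradients along an orbit. It rests on the following theorem of Azagra and Mudarra [2]; see [15] for finite families. If a family of triples $(z_i,F_i,G_i)\in\Re^m\times\Re\times\Re^m$ satisfies

$$
D_{ij}:=F_i-F_j-\langle G_j,z_i-z_j\rangle\ge c\|G_i-G_j\|^2\qquad\text{for all }i,j,
$$

then some convex function on $\Re^m$ with Lipschitz continuous gradient has value $F_i$ and gradient $G_i$ at each $z_i$.

**Lemma 2.** *Let $\{z_i\}$ be bounded and let $Q$ be admissible. If*

$$
D_{ij}\ge c\big(D_Q(z_i,z_j)+\|G_i-G_j\|^2\big)\qquad\text{for all }i,j,\tag{15}
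$$

*then some admissible function has value $F_i$ and gradient $G_i$ at each $z_i$.*

*Proof.* Subtract the values and gradients of $(c/2)Q$ from the data. By (15) and the second inequality in (3), applied to $Q$, the new data satisfy the hypothesis of the quoted theorem. Add $(c/2)Q$ to the resulting extension. □

### 4.2. The cyclic rule

We first describe the family of problems used in all three constructions.

Fix a smooth radial function $\eta:\Re^d\to[0,1]$ that equals $1$ for $\|t\|\le1$ and $0$ for $\|t\|\ge2$. Fix $\varepsilon_0>0$ so small that

$$
\Phi_0(t)=\|t\|^p+\varepsilon_0\|t\|^2\eta(t)
$$

has positive definite Hessian everywhere. Then $\Phi_0$ is radial and strongly convex. For $\varepsilon>0$ put

$$
b=\varepsilon(1,\dots,1),\qquad \Phi_\varepsilon(t)=\Phi_0(t-\eta(t)b).
$$

The difference $\Phi_\varepsilon-\Phi_0$ is supported in $\{\|t\|\le2\}$ and tends to zero in $C^2$ with $\varepsilon$. We take $\varepsilon$ so small that $\Phi_\varepsilon$ satisfies the hypotheses of Lemma 1 and $\|b\|<1/2$. On the unit ball, $\Phi_\varepsilon$ is radial about $b$.

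Let $\varphi$ be given by Lemma 1, and let $A$ be a matrix with $d$ rows and nonzero columns $a_i$. For $x=(u,v,\xi)$ define

$$
Ex=(w,y,v)=(u-v,\,A\xi,\,v),\qquad g(w,y,v)=\varphi(w,y)+|v|^p,\qquad q=0.\tag{16}
$$

Assumption 1 holds with $S=\ker E$, and $\operatorname{dist}(x,S)\ge|v|$. Let $P_i$ be the orthogonal projection onto $a_i^\perp$. The coordinate steps act as follows.

(i) A $u$-step sets $u=v$, because $\varphi$ is strictly convex and even in $w$.

(ii) If $u>0$, a $v$-step ends with $0<v<u$ and $(2K+\Psi_1(t))w=pv^\gamma$. This follows from (14).

(iii) If $w=0$, a $\xi_i$-step replaces $y$ by $P_iy$. Otherwise it moves $t=y/|w|^\lambda$ to the minimizer of $\Phi$ on the line $t+\Re a_i$. For $\Phi=\Phi_\varepsilon$ and $\|t\|\le1/2$, this minimizer is $b+P_i(t-b)$.

Now take $d=1$, $A=(1\ \ 1)$ and $\Phi=\Phi_\varepsilon$. Use the cyclic order $v,\xi_1,u,\xi_2$, starting from $u=v=v_0>0$ and $\xi=0$. Put $\kappa=p/(2K+\Psi_1(0))$ and define

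$$
w_j=v_{j-1}-v_j=\kappa v_j^\gamma,\qquad \mu(v)=\kappa^\lambda v^\theta,\qquad \mu_j=\mu(v_j)=w_j^\lambda .\tag{17}
$$

By (i)–(iii), the $j$th cycle moves $Ex$ along the path

$$
(0,0,v_{j-1})\to(w_j,0,v_j)\to(w_j,\varepsilon\mu_j,v_j)\to(0,\varepsilon\mu_j,v_j)\to(0,0,v_j).
$$

It therefore adds $\varepsilon\mu_j(1,-1)$ to $\xi$. By (17), $v_j\to0$ and $v_j^{1-\gamma}-v_{j-1}^{1-\gamma}\to(\gamma-1)\kappa$. Hence

$$
v_j\asymp j^{-1/(\gamma-1)},\qquad \mu_j\asymp j^{-\beta}.\tag{18}
$$

This proves (13) with $J(x)=\xi_1$. □

The same conclusion holds from every starting point with $u>0$, since one cycle leads to $u=v>0$ and $y=0$. Note also that the last step of each cycle has length $\varepsilon\mu_j$ and lowers $f$ by only $(\varepsilon\mu_j)^p$. So the sufficient descent condition of [9,12] fails.

Exchanging $\xi_1$ and $\xi_2$ in a cycle reverses the displacement. If $\gamma\ge1+\sqrt2$, then $\sum\mu_j=\infty$, and exchanges over suitable stretches give an almost cyclic sequence that is bounded and does not converge. This sequence is unchanged if $X$ is replaced by any box containing it. Thus compactness of $X$ does not improve the threshold for rule (a).

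### 4.3. The Gauss–Southwell rule

The long steps above start where the relevant partial derivative is very small, so the Gauss–Southwell rule would not choose them. We shall keep an orbit of the same kind and change the gradients along it.

Take $d=2$, $\Phi=\Phi_\varepsilon$ and

$$
a_1=e_1,\qquad a_2=e_2,\qquad a_3=\tfrac23(e_1+e_2).\tag{19}
$$

Start as before, with $v_0\le1$, and use the order $v,\xi_1,\xi_2,u,\xi_3$. With the notation (17), the $j$th cycle visits

$$
\begin{gathered}
z_{j,1}=(w_j,0,v_j),\qquad z_{j,2}=(w_j,\varepsilon\mu_je_1,v_j),\qquad z_{j,3}=(w_j,\mu_jb,v_j),\\
z_{j,4}=(0,\mu_jb,v_j),\qquad z_{j,5}=(0,0,v_j).
\end{gathered}
$$

We call $l$ the *phase* of $z_{j,l}$. Put

$$
m_1=-e_1,\qquad m_2=-e_2,\qquad m_4=e_1+e_2,\qquad m_3=m_5=0,
$$

and let $h_4=2\varepsilon$ and $h_l=0$ for $l\ne4$. Every point $(w,y,v)$ of the orbit satisfies

$$
\langle m_l,y\rangle\le h_l\,\mu(v),\quad\text{with equality at points of phase }l.\tag{20}
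$$

At $z_{j,l}$ we prescribe the value $g(z_{j,l})$ and the gradient $\nabla g(z_{j,l})+N_l(v_j)$, where

$$
N_l(v)=Mv^\gamma\big(0,\ m_l,\ -h_l\mu'(v)\big).
$$

We choose $M$ large first, and then $v_0$ small.

*Existence of an admissible extension.* We verify (15) with $Q=g$. Let $z=(w,y,v)$ and $z'=(w',y',v')$ be orbit points of phases $l$ and $l'$, and put $V=\max\{v,v'\}$.

For each $s>1$, homogeneity shows that $v^s-v'^s-sv'^{s-1}(v-v')$ lies between two positive multiples of $V^{s-2}(v-v')^2$. Together with Lemma 1, this gives

$$
D_g(z,z')\ge c\big((w-w')^2+\|y-y'\|^p+V^{\gamma-1}(v-v')^2\big).\tag{21}
$$

By (20) and (21),

$$
\langle N_{l'}(v'),z-z'\rangle\le Mh_{l'}v'^\gamma D_\mu(v,v')\le CMV^{\theta-1}D_g(z,z').
$$

Since $\theta>1$, the left side of (15) is at least $D_g(z,z')/2$ when $v_0$ is small. In view of (3), it remains to show that

$$
\|N_l(v)-N_{l'}(v')\|^2\le CD_g(z,z'),\tag{22}
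$$

where $C$ may depend on $M$.

If $l=l'$, then (22) follows from (21) and $\|N_l'(v)\|\le Cv^{\gamma-1}$. If $l\ne l'$, the left side of (22) is at most $CV^{2\gamma}$, so it suffices to prove $D_g(z,z')\ge cV^{2\gamma}$.

When $\min\{v,v'\}\le V/2$, the last term in (21) gives $D_g(z,z')\ge cV^p\ge cV^{2\gamma}$. Otherwise, note that the five phases have distinct patterns of zeros in $(w,y_1,y_2)$. Hence $|w-w'|\ge cV^\gamma$ or $\|y-y'\|\ge cV^\theta$, and (21) again gives the required bound.

Lemma 2 now supplies an admissible function $\tilde g$ with the prescribed data. The orbit and its prescribed gradients tend to zero, so $\nabla\tilde g(0)=0$. Thus $\tilde f(x)=\tilde g(Ex)$ has solution set $\ker E$.

*The steps are exact.* Each $N_l$ is orthogonal to the column of $E$ used to reach phase $l$. So the derivative of $\tilde f$ along each step still vanishes at its endpoint.

*The steps obey the rule.* At the points of the $j$th cycle, $\|\nabla g\|\le Cv_j^\gamma$, with $C$ independent of $M$ and $v_0$. In phases $1$, $2$ and $4$, the modification adds to the partial derivatives in $(\xi_1,\xi_2,\xi_3)$ the respective vectors

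$$
Mv_j^\gamma(-1,0,-\tfrac23),\qquad Mv_j^\gamma(0,-1,-\tfrac23),\qquad Mv_j^\gamma(1,1,\tfrac43).
$$

It leaves the $u$-derivative unchanged. For small $v_0$, it changes the $v$-derivative by at most $Mv_j^\gamma$. For large $M$ the rule therefore selects $\xi_1$, $\xi_2$ and $\xi_3$, respectively, without ties.

In phase $3$ the $\xi$-derivatives vanish. Since $\Psi_1(b)=0$, the $u$-derivative is $2Kw_j$ and the $v$-derivative is $\Psi_1(0)w_j$. By (14) the rule selects $u$. In phase $5$ only the $v$-derivative is nonzero.

The orbit starting at $z_{1,1}$ is thus the unique Gauss–Southwell orbit of $\tilde f$. Each cycle increases $\xi_1$ by $\varepsilon\mu_j$, so (18) proves (13) with $J(x)=\xi_1$. □

### 4.4. The random rule

With $\Phi=\Phi_\varepsilon$, the drift averages out under a random order. We restore it by adding a small asymmetry that acts only when $w\ne0$. The mechanism resembles the flashing ratchets of statistical physics [14].

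Keep $d=2$ and the columns (19), and take

$$
\Phi(t)=\Phi_\varepsilon(t)-\delta\,(t_1-\varepsilon)\,\eta\big(4(t-\varepsilon e_1)/\varepsilon\big).
$$

The value of $\varepsilon$ will be specified below. Given $\varepsilon$, choose $\delta>0$ so small that Lemma 1 applies and the added term has gradient of norm at most $\varepsilon$. Then choose $K$.

We have $\|\nabla\Phi-\nabla\Phi_0\|\le C\varepsilon$ everywhere. Since $\Phi_0$ is radial and strongly convex, every $\xi_i$-step has the form

$$
y^+=P_iy+e,\qquad e\in\Re a_i,\qquad \|e\|\le C_0\varepsilon|w|^\lambda,\tag{23}
$$

with $C_0$ independent of $\varepsilon$, $\delta$ and $K$. Start from $u=v=1$ and $\xi=0$. In this subsection, the subscript $k$ denotes the value at iteration $k$.

*The scale of the motion.* By (i), (ii) and (14), we always have $0<v_k\le u_k$, and $u_k$ is nonincreasing. Also, either $w_k=0$ or

$$
\frac p{3K}v_k^\gamma\le w_k\le\frac pKv_k^\gamma .
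$$

Theorem 2 gives $u_k\to0$, and hence $v_k/u_k\to1$.

A $u$-step changes $u$ exactly when the most recent earlier step in $\{u,v\}$ was a $v$-step. Such steps have asymptotic frequency $1/10$. Each increases $u^{1-\gamma}$ by $(\gamma-1+o(1))w_kv_k^{-\gamma}$. Thus all limit points of $u_k^{1-\gamma}/k$ lie in $[\Lambda/3,\Lambda]$, where $\Lambda=(\gamma-1)p/(10K)$.

Put $\omega_k=(p/K)^\lambda u_k^\theta$. This sequence is nonincreasing, and

$$
\omega_k\asymp k^{-\beta},\qquad \limsup_k\frac{\omega_{\lfloor k/2\rfloor}}{\omega_k}\le6^\beta,\qquad w_k^\lambda\le\omega_k,\tag{24}
$$

with nonrandom constants. For large $k$ we also have $w_k^\lambda\ge\omega_k/4$ whenever $w_k\ne0$. The first estimate in (13) follows from $v_k\asymp k^{-1/(\gamma-1)}$.

*Confinement of $y$.* Delete the $u$- and $v$-steps, and divide the remaining steps into maximal runs with a common index. During a run with index $i$, the vector $P_iy$ is constant. Let $\rho_j$ be its norm in the $j$th run.

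For $i\ne i'$ we have $\|P_{i'}P_i\|\le2^{-1/2}$. For runs beginning after time $k/2$, (23) therefore gives

$$
\rho_{j+1}\le2^{-1/2}\rho_j+C_0\varepsilon\,\omega_{\lfloor k/2\rfloor}.
$$

For large $k$, at least $ck$ runs begin between times $k/2$ and $k$. The sequence $\{y_k\}$ is bounded by Theorem 1. Iterating the last inequality and using (23) and (24), we obtain

$$
\|y_k\|\le C_1\varepsilon\,\omega_k\qquad\text{for large }k,\tag{25}
$$

where $C_1$ depends only on $C_0$ and $\gamma$. We require $C_1\varepsilon\le1/8$. Then, for large $k$, the point $t=y_k/w_k^\lambda$ satisfies $\|t\|\le1/2$ whenever $w_k\ne0$.

*The drift.* Let $J(x)=\xi_1+\xi_2-\frac43\xi_3$, and let $d_k$ be the conditional expectation of $J(x^{k+1})-J(x^k)$ given the past. Take $k$ large and put $s=w_k^\lambda b-y_k$. Without the added term in $\Phi$, the three possible $\xi$-steps would change their coordinates by

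$$
s_1,\qquad s_2,\qquad \tfrac34(s_1+s_2).
$$

Their contributions to $d_k$ would cancel. In particular, $d_k=0$ when $w_k=0$.

Suppose $w_k\ne0$. The added term is supported in the ball of radius $\varepsilon/2$ about $\varepsilon e_1$. This ball misses the lines $b+a_2^\perp$ and $b+a_3^\perp$, so the $\xi_2$- and $\xi_3$-steps are unaffected.

On the line $b+a_1^\perp=\{t_1=\varepsilon\}$, the $t_1$-derivative of the added term is nonpositive, and it is negative at $t_2=0$. Hence the $\xi_1$-step ends at $t_1=\varepsilon+\zeta(t_2)$, where $\zeta\ge0$ and $\zeta(0)>0$. Therefore

$$
d_k=\tfrac15w_k^\lambda\,\zeta(t_2)\ge0 .
$$

After the four successive choices $u,\xi_1,\xi_2,v$ we have $y=0$ and $w\ne0$, because $P_2P_1=0$. This pattern has asymptotic frequency $5^{-4}$. By (24),

$$
\sum_{j=k}^{2k-1}d_j\ge ck^{1-\beta}\qquad\text{for large }k.\tag{26}
$$

*The fluctuations.* Let $Z_j$ be the largest absolute change of $J$ among the five possible steps from $x^j$. By (23)–(25), there is a nonrandom $C_2$ such that $Z_j\le C_2j^{-\beta}$ for all large $j$. The variables

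$$
\big(J(x^{j+1})-J(x^j)-d_j\big)\,\mathbf 1\{Z_j\le C_2j^{-\beta}\}
$$

are martingale differences bounded by $2C_2j^{-\beta}$. By the Azuma–Hoeffding inequality, their sum over $k\le j<2k$ exceeds $k^{3/4-\beta}$ in absolute value with probability at most $2e^{-c\sqrt k}$. By the Borel–Cantelli lemma, this happens only finitely often. Together with (26), this proves (13) and completes the proof of Theorem 3. □

## 5. Convergence when the rank is two

The cyclic example needs two dimensions for a slow zigzag and a third for the long steps. Adding independent quadratic terms extends it to every rank above three. In rank two the threshold changes.

**Theorem 4.** *Consider problems satisfying Assumption 1 with $X=\Re^n$ and $\operatorname{rank}E=2$.*

1. *If $\gamma<3$, coordinate descent has finite length for every sequence of indices.*
2. *If $\gamma\ge3$, there are such a problem with $n=3$ and a starting point for which cyclic coordinate descent satisfies $\|x^k\|\to\infty$.*

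*Proof of part 1.* Since $d^*=0$, we have $r(x)=D_g(Ex,z^*)$. After restricting to the range of $E$ and translating, we may assume that $f(x)=g(Ex)$, where $g$ is admissible on $\Re^2$ and has minimum $g(0)=0$.

Discard all steps of length zero, and assume that infinitely many steps remain. Let $z_0,z_1,\dots$ be the successive values of $Ex$. Put $r_k=g(z_k)$ and $s_k=\|z_k-z_{k-1}\|$. Since $E$ has no zero column, it suffices to prove $\sum s_k<\infty$.

For $k\ge1$ write $\nabla g(z_k)=\alpha_kn_k$, with $\alpha_k>0$ and $\|n_k\|=1$. The normal $n_k$ is orthogonal to $z_k-z_{k-1}$, so it belongs to a fixed finite set $\mathcal N$. Consecutive nonzero steps are not parallel, so $n_{k+1}\ne\pm n_k$. By (3),

$$
r_k-r_{k+1}\ge c\alpha_k^2,\qquad r_k-r_{k+1}\ge cs_{k+1}^p.\tag{27}
$$

Also $r_k\le\alpha_k\langle n_k,z_k\rangle\le C\alpha_kr_k^{1/p}$. Hence (9) gives $r_k=O(k^{-(\gamma+1)/(\gamma-1)})$.

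By convexity, every point $z$ of the polygonal path after $z_k$ satisfies

$$
\langle n_k,z-z_k\rangle\le0.\tag{28}
$$

We claim that

$$
\|z_k-z_l\|\le C(r_k-r_l)^{1/p}\qquad(1\le k<l).\tag{29}
$$

If $n_k=n_l$, then (28) gives $D_g(z_k,z_l)\le r_k-r_l$, and (3) applies. In general, jump from $k$ to the last index up to $l$ with the same normal, take one step if $l$ has not been reached, and repeat. This uses at most $|\mathcal N|$ jumps and $|\mathcal N|$ steps, which proves (29).

Fix a normal $\nu\in\mathcal N$ that occurs infinitely often, at the indices $k_1<k_2<\cdots$. It suffices to prove $\sum_js_{k_j}<\infty$. We first show that

$$
\sum_j\|z_{k_{j+1}}-z_{k_j}\|<\infty.\tag{30}
$$

Put $A_j=\alpha_{k_j}$ and $H_j=\langle\nu,z_{k_j}\rangle>0$. By (2),

$$
\|z_{k_{j+1}}-z_{k_j}\|^p\le C(A_j-A_{j+1})(H_j-H_{j+1}).
$$

Together with (28), this shows that both sequences decrease. Since $k_j\ge j$, we have $H_j\le Cr_j^{1/p}$, and (27) gives $jA_{2j}^2\le Cr_j$. Thus

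$$
H_j=O(j^{-1/(\gamma-1)}),\qquad A_j=O(j^{-\gamma/(\gamma-1)}).
$$

Hölder's inequality with exponents $p$, $p$ and $p/(p-2)$ now yields

$$
\sum_{i=j}^{2j-1}\|z_{k_{i+1}}-z_{k_i}\|\le Cj^{1-2/p}(A_jH_j)^{1/p}=O\big(j^{\frac{\gamma-1}{\gamma+1}-\frac1{\gamma-1}}\big).
$$

The exponent is negative for $\gamma<3$, which proves (30).

Now let $k=k_j$ and $l=k_{j+1}$. We bound $s_l$ in two cases.

*Case 1: $0\in\operatorname{conv}\{n_i:k\le i<l\}$.* Some such $i$ satisfies $\langle n_i,z_l\rangle\le0$. Put $\Delta=r_k-r_l$. By (27) and (29),

$$
r_l\le r_i\le\alpha_i\langle n_i,z_i\rangle\le\alpha_i\|z_i-z_l\|\le C\Delta^{1/2+1/p}.
$$

Since $1/2+1/p<1$, the same bound holds for $r_k=r_l+\Delta$. Therefore

$$
s_l\le C\Delta^{1/p}\le C\Delta\,r_k^{-2\gamma/(\gamma+3)}\le C\int_{r_l}^{r_k}\tau^{-2\gamma/(\gamma+3)}\,d\tau .
$$

These intervals have disjoint interiors, and the integrand is integrable at zero for $\gamma<3$. So the terms in Case 1 have a finite sum.

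*Case 2: $0\notin\operatorname{conv}\{n_i:k\le i<l\}$.* There is a unit vector $e$ with $\langle n_i,e\rangle\ge c$ for $k\le i\le l$. The constant is uniform because $\mathcal N$ has finitely many subsets. We show that

$$
s_l\le C\|z_k-z_l\|.\tag{31}
$$

Let $\bar z$ be the midpoint of $[z_{l-1},z_l]$. The endpoints of this segment lie on opposite sides of the line $\bar z+\Re e$, each at distance $s_l\langle\nu,e\rangle/2$ from it. If $\|z_k-z_l\|$ is at least this distance, (31) holds.

Otherwise $z_k$ lies on the same side as $z_l$. The path from $z_k$ to $z_{l-1}$ then meets the line at a point $\bar z+\tau e\in[z_{i-1},z_i]$, with $k<i<l$. We have $n_i\ne\nu$ by the choice of $k$ and $l$, and $n_i\ne-\nu$ by the choice of $e$. Applying (28) at index $i$ to both $z_{l-1}$ and $z_l$ gives

$$
cs_l\le\tfrac12|\langle n_i,z_l-z_{l-1}\rangle|\le\tau\langle n_i,e\rangle ,
$$

so $\tau\ge cs_l$. Applying (28) at index $k$ to $\bar z+\tau e$ gives

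$$
\tau\langle\nu,e\rangle\le\langle\nu,z_k-\bar z\rangle=\langle\nu,z_k-z_l\rangle\le\|z_k-z_l\|.
$$

This proves (31). By (30), the terms in Case 2 also have a finite sum.

*Proof of part 2.* A function admissible for $\gamma=3$ is admissible for all larger $\gamma$, so take $\gamma=3$. As in [4], we interpolate a spiral. Here the spiral is triangular and shrinks to a point.

For $k\ge1$ put $h_k=1/k$ and $n_k=(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3)$. Define the data by

$$
\langle n_k,z_k\rangle=h_k,\qquad\langle n_{k+1},z_k\rangle=h_{k+1},\qquad F_k=h_k^3,\qquad G_k=3h_k^2n_k .
$$

Then $\|z_k\|\le Ch_k$ and $\langle n_{k+2},z_k\rangle=-h_k-h_{k+1}$. A direct calculation gives

$$
D_{ij}=(h_i-h_j)^2(h_i+2h_j)+3h_j^2\big(h_i-\langle n_j,z_i\rangle\big).
$$

We verify (15) with $Q(z)=\|z\|^4$. Put $H=\max\{h_i,h_j\}$, so that $D_Q(z_i,z_j)\le CH^2\|z_i-z_j\|^2$.

If $i\equiv j\pmod 3$, then

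$$
D_{ij}\ge H(h_i-h_j)^2,\qquad \|z_i-z_j\|\le C|h_i-h_j|,\qquad \|G_i-G_j\|\le6H|h_i-h_j|,
$$

and (15) follows. Otherwise $h_i-\langle n_j,z_i\rangle\ge h_i-h_{i+1}\ge h_i^2/2$, so

$$
D_{ij}\ge H(h_i-h_j)^2+h_i^2h_j^2\ge cH^4 .
$$

Both terms on the right side of (15) are $O(H^4)$, so (15) holds again.

Let $g$ be the function supplied by Lemma 2. By continuity $\nabla g(0)=0$. Take $q=0$, and let the columns of $E$ be the counterclockwise rotations of $n_1,n_2,n_3$ through $\pi/2$. Since $z_k-z_{k-1}$ is orthogonal to $n_k$, and hence to $G_k$, the points $z_k$ form an orbit of cyclic coordinate descent. Moreover,

$$
\langle n_{k+1},z_k-z_{k-1}\rangle=h_{k-1}+h_k+h_{k+1}.
$$

The step ending at $z_k$ therefore increases its coordinate by $\frac2{\sqrt3}(h_{k-1}+h_k+h_{k+1})$. All three coordinates tend to $+\infty$. □

## 6. Concluding remarks

The composite problems proposed in [9] satisfy a Hölderian error bound on level sets for every $\gamma>1$. Exact coordinate descent converges on all of them only for $\gamma<1+\sqrt2$, and neither the Gauss–Southwell rule nor random selection moves this threshold. Even below it, the iterates can approach their limit more slowly than they approach the solution set, since $\beta-1<1/(\gamma-1)$.

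Two questions remain. First, our Gauss–Southwell and random examples have rank four, and we do not know the exact thresholds for these rules in ranks two and three. Second, Theorem 4 uses the orthogonality of each step to the gradient at its endpoint. This can fail when a step stops at a bound, and we do not know whether the threshold $3$ persists under box constraints.

## References

1. Attouch, H., Bolte, J., Svaiter, B.F. (2013): Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward–backward splitting, and regularized Gauss–Seidel methods. Math. Program. **137**, 91–129
2. Azagra, D., Mudarra, C. (2017): An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. **446**, 1167–1182
3. Bolte, J., Nguyen, T.P., Peypouquet, J., Suter, B.W. (2017): From error bounds to the complexity of first-order descent methods for convex functions. Math. Program. **165**, 471–507
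4. Bolte, J., Pauwels, E. (2022): Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603
5. Chorobura, F., Necoara, I. (2024): Coordinate descent methods beyond smoothness and separability. arXiv:2401.04640
6. Hoffman, A.J. (1952): On approximate solutions of systems of linear inequalities. J. Res. Nat. Bur. Standards **49**, 263–265
7. Hong, M., Wang, X., Razaviyayn, M., Luo, Z.-Q. (2017): Iteration complexity analysis of block coordinate descent methods. Math. Program. **163**, 85–114
8. Khare, K., Rajaratnam, B. (2014): Convergence of cyclic coordinatewise $\ell_1$ minimization. arXiv:1404.5100
9. Luo, Z.-Q. (2000): New error bounds and their applications to convergence analysis of iterative algorithms. Math. Program. **88**, 341–355
10. Luo, Z.-Q., Tseng, P. (1992): On the convergence of the coordinate descent method for convex differentiable minimization. J. Optim. Theory Appl. **72**, 7–35
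11. Luo, Z.-Q., Tseng, P. (1992): On the linear convergence of descent methods for convex essentially smooth minimization. SIAM J. Control Optim. **30**, 408–425
12. Luo, Z.-Q., Tseng, P. (1993): Error bounds and convergence analysis of feasible descent methods: a general approach. Ann. Oper. Res. **46**, 157–178
13. Powell, M.J.D. (1973): On search directions for minimization algorithms. Math. Program. **4**, 193–201
14. Reimann, P. (2002): Brownian motors: noisy transport far from equilibrium. Phys. Rep. **361**, 57–265
15. Taylor, A.B., Hendrickx, J.M., Glineur, F. (2017): Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. **161**, 307–345
16. Zhou, Z., So, A.M.-C. (2017): A unified approach to error bounds for structured convex optimization problems. Math. Program. **165**, 689–728
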